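# Clouds of $n\ge4$ Points in $\mathbb R^d$, $d\ge3$, Embed Bi-Lipschitzly in Dimension $(2d-1)n-d+1$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many coordinates are needed to represent a cloud of $n$ unordered points in $\mathbb R^d$. Barrett, Kiem and Wadas gave a bi-Lipschitz embedding with $n^2(d-1)+n$ coordinates, and the best general bound we know of in the literature is $(2n-1)d$. We prove that $(2d-1)n-d+1$ coordinates suffice whenever $(d-2)(n-1)\ge3$, and in particular for all $d\ge3$ and $n\ge4$. For each fixed $d\ge3$, this lowers the cost per point from $2d$ to $2d-1$. We also show that the asymptotic cost per point is at least $2d-2$ when $d=4$ or $d=2^j+1\ge3$. For $n\ge4$ points in $\mathbb R^3$, the optimal dimension therefore lies between $4n-1$ and $5n-2$, where the earlier range was $3n$ to $6n-3$. Our embedding is piecewise linear and positively homogeneous. It comes from an existence argument, and we do not bound its distortion or running time.

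## Contents

1. Introduction and Background
2. Sorting and Generic Projection
3. Deleted Products
4. Quotients by Column Permutation
5. Discussion
6. Conclusion

## 1 Introduction and Background

### 1.1 Motivation

Many kinds of data are stored as matrices in which part of the stored information is arbitrary. Two examples are relevant here:

> **Point Clouds**: We list $n$ points of $\mathbb R^d$ as the columns of a matrix. The order of the list has no meaning, so the data is an orbit of the symmetric group $S_n$.
>
> **Unoriented Vectors**: If each column is only known up to sign, the data is an orbit of the group $\{\pm1\}^n$.

To pass such data to an algorithm that expects vectors, one looks for coordinates on the set of orbits that preserve distances up to a constant factor. The number of coordinates should be small. For point clouds, the typical situation is that $d$ is fixed and $n$ is large, so the quantity of interest is the number of coordinates per point.

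Barrett, Kiem and Wadas [3] found such coordinates, $O(dn^2)$ in number. Generic projection reduces the number to $(2n-1)d$ [11]. We show that
$$(2d-1)n-d+1$$
coordinates are enough if $(d-2)(n-1)\ge3$. The saving comes from the fact that $S_n$ acts on each row of the matrix as a reflection group.

Section 2 reviews the known embeddings. Section 3 reduces our problem to the construction of an odd map to a sphere. We construct that map in Section 4 and arrive at the main result, Theorem 4.2. In Section 5 we prove lower bounds. For $d=4$ and for $d=3,5,9,17,\dots$, they show that at most one further coordinate per point can be saved as $n\to\infty$.

### 1.2 Metric Quotient

Let $V$ be a Euclidean space and let $G\le \mathrm O(V)$ be finite. The orbit space $V/G$ carries the metric
$$d_{V/G}(G\cdot X,G\cdot Y)=\min_{g\in G}\|X-g\cdot Y\|.$$
When $V=\mathbb R^{d\times n}$ and $G=S_n$ permutes columns, we write $Q_{d,n}=V/G$. Its elements are multisets of $n$ points of $\mathbb R^d$. We may translate them, scale them, and form their unions $X\uplus Y$ with multiplicity.

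### 1.3 Bi-Lipschitz Embeddings

A $G$-invariant map $f:V\to\mathbb R^m$ induces a map $f^\downarrow:V/G\to\mathbb R^m$. We call $f$ **separating** if $f^\downarrow$ is injective. We call $f^\downarrow$ **bi-Lipschitz** if there are constants $c_1,c_2>0$ with
$$c_1\,d_{V/G}(G\cdot X,G\cdot Y)\le\|f(X)-f(Y)\|\le c_2\,d_{V/G}(G\cdot X,G\cdot Y)\quad\text{for all }X,Y\in V.$$

We call a map on a vector space **conical** if the space is a union of finitely many closed polyhedral cones, on each of which the map is linear. Such a map is continuous and positively homogeneous. The next lemma is a known principle (compare [2, 17]), and we include its short proof.

**Lemma 1.1.** *If $f:V\to\mathbb R^m$ is $G$-invariant, conical and separating, then $f^\downarrow$ is bi-Lipschitz.*

*Proof.* Fix a basis of $V$, and consider
$$A(X,Y)=\|f(X)-f(Y)\|_1,\qquad A'(X,Y)=\min_{g\in G}\|X-g\cdot Y\|_1.$$
These are non-negative conical functions on $V\times V$ with the same zero set. Cover $V\times V$ by finitely many polyhedral cones on which both are linear, and choose finitely many generators for each cone. At each generator, $A$ and $A'$ are both zero or both positive. Hence there are $c_1,c_2>0$ with $c_1A'\le A\le c_2A'$ at every generator, and by linearity everywhere. Equivalence of norms finishes the proof. □

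Let $\mu(d,n)$ be the least $m$ for which $Q_{d,n}$ has a bi-Lipschitz embedding in $\mathbb R^m$.

**Question 1.1.** For fixed $d$, how fast does $\mu(d,n)$ grow with $n$?

## 2 Sorting and Generic Projection

### 2.1 Sorted Projections

For a template $z\in\mathbb R^d$, let $\phi_z(X)=\mathtt{sort}(X^Tz)\in\mathbb R^n$. For a list $\boldsymbol z$ of $k$ templates, let $\Phi_{\boldsymbol z}=(\phi_{z_1},\dots,\phi_{z_k})$. This map was introduced by Balan, Haghani and Singh [1].

**Theorem 2.1** (Theorem 4.2 in [3])**.** *There is an explicit list $\boldsymbol z$ of $k=n(d-1)+1$ templates for which $\Phi_{\boldsymbol z}^\downarrow:Q_{d,n}\to\mathbb R^{kn}$ is bi-Lipschitz.*

Lester and Sørensen [15] have since shown that $O(d\log n\log\log n)$ generic templates suffice. On the other hand, for $d\ge2$ more than $(d-1)\log_2n$ templates are necessary [11]. So the maps $\Phi_{\boldsymbol z}$ cannot reach a dimension linear in $n$.

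### 2.2 Twice the Dimension

Linear dimension is reached by generic constructions. A generic linear image of a separating $\Phi_{\boldsymbol z}$ in $\mathbb R^{2nd}$ is bi-Lipschitz [1]. So is a bank of $2nd$ generic max filters [6, 2], and a related construction appears in [10]. The best bound of this kind is the following.

**Theorem 2.2** (Dym, Wellershoff, Tsoukanis, Levy and Balan [11], Table 1)**.** *We have $nd\le\mu(d,n)\le(2n-1)d$.*

The lower bound is invariance of domain. The upper bound is the number of parameters in a pair of clouds, up to a common translation.

The lower bound is attained in two cases. For $d=1$, sorting is an isometry. For $d=2$, each transposition fixes a subspace of codimension two. Lange [14] proved that the quotient of $\mathbb R^N$ by a finite group generated by such rotations is bi-Lipschitz homeomorphic to $\mathbb R^N$, so $\mu(2,n)=2n$. We therefore concentrate on $d\ge3$.

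## 3 Deleted Products

### 3.1 Weber's Theorem

The **deleted product** of a space $K$ is $K^*=\{(x,y)\in K\times K:x\ne y\}$, with the involution that exchanges $x$ and $y$. A continuous injection $f:K\to\mathbb R^m$ yields the map
$$K^*\to S^{m-1},\qquad (x,y)\mapsto\frac{f(x)-f(y)}{\|f(x)-f(y)\|},\tag{1}$$
which changes sign under the involution. In a range of dimensions there is a converse.

**Theorem 3.1** (Weber [18]; see Theorem 5.4 in [16])**.** *Let $K$ be a compact polyhedron of dimension $N$, and let $2m\ge3(N+1)$. If there is a continuous map $g:K^*\to S^{m-1}$ with $g(y,x)=-g(x,y)$, then $K$ has a piecewise linear embedding in $\mathbb R^m$.*

### 3.2 A Criterion for Orbit Spaces

Let $G\le\mathrm O(V)$ be finite. The group $\Gamma(G)=(G\times G)\rtimes\langle\tau\rangle$ acts on $V\times V$, where $\tau$ exchanges the two factors. Let $\chi:\Gamma(G)\to\{\pm1\}$ be the homomorphism with kernel $G\times G$. Define the invariant open set
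$$\Omega(V,G)=\{(X,Y)\in V\times V: Y\notin G\cdot X\}.$$
Its complement is a union of subspaces, known in invariant theory as the separating variety. Dufresne and Jeffries [9] used that arrangement to bound the size of polynomial separating sets from below.

If $(g_1,g_2)\tau$ fixes $(X,Y)$, then $X=g_1\cdot Y$. Therefore
$$\chi(\gamma)=1\quad\text{whenever $\gamma$ fixes a point of }\Omega(V,G).\tag{2}$$

**Definition 3.1.** Suppose a subgroup $H\le\Gamma(G)$ acts on a space $A$. A continuous map $g:A\to S^{m-1}$ is **$H$-odd** if $g(\gamma a)=\chi(\gamma)g(a)$ for all $\gamma\in H$ and $a\in A$.

**Proposition 3.1.** *Suppose that $2m\ge3(\dim V+1)$ and that there is a $\Gamma(G)$-odd map $\Omega(V,G)\to S^{m-1}$. Then there is a conical $G$-invariant map $f:V\to\mathbb R^m$ such that $f^\downarrow$ is bi-Lipschitz.*

*Proof.* Choose a $G$-invariant polytope $P\subseteq V$ with the origin in its interior. The group acts simplicially on the barycentric subdivision of $P$. After two more barycentric subdivisions, $K=P/G$ is a simplicial complex and the projection $\pi:P\to K$ is simplicial [5, Section III.1]. The dimension of $K$ is $\dim V$.

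The given odd map is $(G\times G)$-invariant, so it descends to $K^*$. Theorem 3.1 provides a piecewise linear embedding $e:K\to\mathbb R^m$. Put $f_0=e\circ\pi-e(\pi(0))$.

Take a triangulation of $P$ with $0$ as a vertex such that $f_0$ is affine on each simplex. Then $f_0$ is linear on each simplex containing $0$, and these simplices cover a neighborhood of $0$. So for each $X\in V$, the value
$$f(X)=\varepsilon^{-1}f_0(\varepsilon X)$$
is the same for all sufficiently small $\varepsilon>0$. The resulting map $f$ is conical and $G$-invariant. If $f(X)=f(Y)$, then $f_0(\varepsilon X)=f_0(\varepsilon Y)$ for small $\varepsilon$, and hence $Y\in G\cdot X$. Lemma 1.1 now applies. □

## 4 Quotients by Column Permutation

### 4.1 Reflection Groups

Subtracting the centroid from a cloud leaves a matrix whose $d$ rows lie in the hyperplane $\{x\in\mathbb R^n:\sum_i x_i=0\}$. On this hyperplane, the transpositions act as reflections. This is the only property of $S_n$ that we need.

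So let $E$ be a Euclidean space of dimension $r\ge1$. Let $W\le\mathrm O(E)$ be a finite group generated by reflections, acting diagonally on $V=E^d$. Throughout this section,
$$\Gamma=\Gamma(W),\qquad\Omega=\Omega(V,W),\qquad m=(2d-1)r.$$
Our goal is a $\Gamma$-odd map $\Omega\to S^{m-1}$.

We use three standard facts about a finite reflection group $U\le\mathrm O(E)$, which may be trivial [13, Theorem 1.12]. Let $E^U$ be its fixed subspace. Let $\alpha_1,\dots,\alpha_k$ be simple roots, which form a basis of $(E^U)^\perp$. Let $C=\{x:\langle x,\alpha_i\rangle\ge0\text{ for all }i\}$ be the closed chamber.

- **(R1)** Each $U$-orbit meets $C$ in exactly one point.
- **(R2)** The stabilizer of $x\in C$ is generated by the reflections in those $\alpha_i$ with $\langle x,\alpha_i\rangle=0$.
- **(R3)** The pointwise stabilizer of any subset of $E$ is generated by reflections.

For $S_n$, the chamber consists of the sorted vectors, and the numbers $\langle x,\alpha_i\rangle$ are the gaps between consecutive entries.

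### 4.2 The 1-Dimensional Case

When $d=1$, the space of inequivalent pairs has dimension $2r$. We show that it deforms onto a complex of dimension only $r-1$. For two sorted vectors, the deformation shrinks corresponding gaps by equal amounts until one of the two closes.

**Lemma 4.1.** *Let $U\le\mathrm O(E)$ be a finite reflection group. Then $\Omega(E,U)$ has a $\Gamma(U)$-equivariant deformation retraction onto a finite simplicial complex $L$ of dimension $r-1$. The action on $L$ is simplicial, and an element that preserves a simplex fixes it pointwise.*

*Proof.* For $x,y\in C$, let $x\wedge y\in E$ be the vector that has the same projection to $E^U$ as $(x+y)/2$ and satisfies
$$\langle x\wedge y,\alpha_i\rangle=\min\{\langle x,\alpha_i\rangle,\langle y,\alpha_i\rangle\}\quad\text{for all }i.$$
For $u,u'\in U$, $x,y\in C$ and $\theta\in[0,1]$, define
$$h_\theta(ux,u'y)=\big(u(x-\theta\,x\wedge y),\ u'(y-\theta\,x\wedge y)\big).$$

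The vector $x-\theta\,x\wedge y$ lies in $C$, and it is orthogonal to every $\alpha_i$ that is orthogonal to $x$. By (R2), it is fixed by the stabilizer of $x$. The same holds for $y$. Together with (R1), this shows that $h_\theta$ is well defined on $E\times E$. The homotopy is continuous on each of the finitely many closed sets $[0,1]\times uC\times u'C$, and hence continuous. It commutes with $U\times U$ by construction, and with $\tau$ because $x\wedge y=y\wedge x$.

By (R1), the pair $(ux,u'y)$ lies in $\Omega(E,U)$ exactly when $x-y\neq0$. The homotopy leaves $x-y$ unchanged, so it preserves $\Omega(E,U)$. It multiplies $x\wedge y$ by $1-\theta$. It is therefore a deformation retraction of $\Omega(E,U)$ onto $Z\cap\Omega(E,U)$, where
$$Z=\{(ux,u'y):u,u'\in U,\ x,y\in C,\ x\wedge y=0\}.$$

The condition $x\wedge y=0$ says two things: the projections of $x$ and $y$ to $E^U$ are opposite, and for each $i$ at least one of $\langle x,\alpha_i\rangle$ and $\langle y,\alpha_i\rangle$ vanishes. So $Z$ is a finite union of polyhedral cones of dimension $r$. Since $x\wedge x=x$, we have $Z\cap\Omega(E,U)=Z\setminus\{0\}$.

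Choose a $\Gamma(U)$-invariant polytope $P\subseteq E\times E$ with $0$ in its interior, and retract $Z\setminus\{0\}$ radially onto $L=Z\cap\partial P$. This is a compact polyhedron of dimension $r-1$. Cut it into convex cells by an invariant finite family of hyperplanes. The barycentric subdivision of these cells is the required triangulation. □

### 4.3 The d-Dimensional Case

For $d\ge2$, we treat the first $d-1$ rows as parameters and apply Lemma 4.1 to the last row. Write
$$V\times V=B\times(E\times E),\qquad B=E^{d-1}\times E^{d-1}.$$
The group $\Gamma$ acts orthogonally on both factors, and
$$\dim B=2(d-1)r=m-r.\tag{3}$$
For $p=(X',Y')\in B$, set
$$\Sigma(p)=\{w\in W:Y'=wX'\},\qquad F(p)=\{(x,y)\in E\times E: y\ne wx\text{ for all }w\in\Sigma(p)\}.$$
Then $\Omega=\{(p,v):v\in F(p)\}$, and $F(\gamma p)=\gamma F(p)$ for $\gamma\in\Gamma$.

**Lemma 4.2.** *Suppose $H\le\Gamma$ fixes $p\in B$. Let $\Delta$ be a simplex of dimension at most $\dim B$, on which $H$ acts trivially. Then every $H$-odd map $g:\partial\Delta\times F(p)\to S^{m-1}$ extends to an $H$-odd map on $\Delta\times F(p)$.*

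If $\Delta$ is a point, its boundary is empty, and the lemma asserts that an $H$-odd map on $F(p)$ exists.

*Proof.* We first find an $H$-equivariant deformation retraction $\rho_\theta$ of $F(p)$ onto a complex $L$ of dimension at most $r-1$, with an action as in Lemma 4.1. If $\Sigma(p)$ is empty, then $F(p)=E\times E$, and we retract to the origin. Otherwise, apply $(1,w^{-1})\in\Gamma$ for some $w\in\Sigma(p)$, so that we may assume $p=(X',X')$. Then $\Sigma(p)$ is the stabilizer $U$ of $X'$, which is a reflection group by (R3). The stabilizer of $p$ in $\Gamma$ is $\Gamma(U)$, and $F(p)=\Omega(E,U)$. So Lemma 4.1 supplies the retraction.

Next we extend $g$ from $\partial\Delta\times L$ to $\Delta\times L$. We go through the cells $\Delta\times\lambda$, for $\lambda$ a simplex of $L$, in order of increasing dimension. By (3), each cell has dimension at most $(m-r)+(r-1)=m-1$. Since $S^{m-1}$ is $(m-2)$-connected, the map on the boundary of the cell extends over the cell.

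We choose such an extension for one cell in each $H$-orbit, and define the others by the rule in Definition 3.1. This is consistent. Indeed, if $\gamma\in H$ preserves $\lambda$, then it fixes $\Delta\times\lambda$ pointwise. It also fixes $(p,v)\in\Omega$ for $v\in\lambda$, so $\chi(\gamma)=1$ by (2). Call the resulting $H$-odd map $\bar g$.

Finally, write $\Delta$ as the union of a collar $\partial\Delta\times[0,1]$ and an inner copy of $\Delta$ attached along $\partial\Delta\times\{1\}$. On the collar, use $(t,\theta,v)\mapsto g(t,\rho_\theta(v))$. On the inner copy, use $(t,v)\mapsto\bar g(t,\rho_1(v))$. These maps are $H$-odd, they agree at $\theta=1$, and the first equals $g$ at $\theta=0$. □

The sets $F(p)$ jump as $p$ varies. We handle this by the standard device of a homotopy colimit over a face poset (compare [19]), which we spell out.

Choose a finite $\Gamma$-invariant family of linear hyperplanes in $B$ such that each subspace $\{Y'=wX'\}$ is an intersection of some of them. These hyperplanes partition $B$ into relatively open convex cones, which we call **faces**. Write $\sigma\le\sigma'$ if $\sigma$ lies in the closure of $\sigma'$. If this fails, then $\sigma$ is disjoint from that closure.

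The set $\Sigma(p)$ is constant on each face, so we may write $F_\sigma=F(p)$ for $p\in\sigma$. Each condition $Y'=wX'$ is closed, and therefore
$$\sigma\le\sigma'\implies F_\sigma\subseteq F_{\sigma'}.\tag{4}$$
For a non-empty chain of faces $\kappa=\{\sigma_0<\dots<\sigma_j\}$, let $\Delta_\kappa$ be the simplex of formal convex combinations of its elements, and put $F_\kappa=F_{\sigma_0}$. Dimensions increase strictly along a chain, so $j\le\dim B$.

**Lemma 4.3.** *There are continuous maps $g_\kappa:\Delta_\kappa\times F_\kappa\to S^{m-1}$, one for each non-empty chain $\kappa$, such that:*

1. *if $\kappa'\subseteq\kappa$, then $g_\kappa=g_{\kappa'}$ on $\Delta_{\kappa'}\times F_\kappa$;*
2. *$g_{\gamma\kappa}(\gamma t,\gamma v)=\chi(\gamma)\,g_\kappa(t,v)$ for all $\gamma\in\Gamma$.*

*Proof.* Condition 1 makes sense because $F_\kappa\subseteq F_{\kappa'}$ by (4). We use induction on the length of the chain.

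Pick one chain $\kappa$ from each $\Gamma$-orbit of chains of the current length, and let $H$ be its stabilizer. The faces in $\kappa$ have different dimensions, so $H$ preserves each of them and acts trivially on $\Delta_\kappa$. Averaging a point of the convex set $\sigma_0$ over $H$ gives a point $p\in\sigma_0$ fixed by $H$.

By induction, the maps for the proper subchains of $\kappa$ fit together to form an $H$-odd map on $\partial\Delta_\kappa\times F(p)$. Let $g_\kappa$ be an extension given by Lemma 4.2. Use condition 2 to define the maps for the other chains in the orbit. They are well defined because $g_\kappa$ is $H$-odd. They satisfy condition 1 because the maps for shorter chains satisfy condition 2. □

**Proposition 4.1.** *For every $d\ge2$, there is a $\Gamma$-odd map $\Omega\to S^{m-1}$.*

*Proof.* For each face $\sigma$, define
$$N_\sigma=\{p\in B:\operatorname{dist}(p,\sigma)<\operatorname{dist}(p,\sigma')\text{ for every face }\sigma'\text{ incomparable with }\sigma\}.$$
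This set is open and contains $\sigma$. If $\sigma$ and $\sigma'$ are incomparable, then $N_\sigma$ and $N_{\sigma'}$ are disjoint. The sets
$$O_\sigma=\Omega\cap(N_\sigma\times F_\sigma)$$
form a finite open cover of $\Omega$, with $\gamma O_\sigma=O_{\gamma\sigma}$.

Choose a partition of unity $(\psi_\sigma)$ on $\Omega$ such that the closed support of $\psi_\sigma$ lies in $O_\sigma$. After replacing $\psi_\sigma(\omega)$ by $|\Gamma|^{-1}\sum_\gamma\psi_{\gamma\sigma}(\gamma\omega)$, we may assume that $\psi_{\gamma\sigma}(\gamma\omega)=\psi_\sigma(\omega)$.

For $\omega=(p,v)\in\Omega$, the set $\kappa(\omega)=\{\sigma:\omega\in O_\sigma\}$ is a non-empty chain, and $v\in F_{\kappa(\omega)}$. So we may define
$$g(\omega)=g_{\kappa(\omega)}\Big(\sum_\sigma\psi_\sigma(\omega)\,\sigma,\ v\Big).$$
Condition 2 of Lemma 4.3 gives $g(\gamma\omega)=\chi(\gamma)g(\omega)$.

To check continuity, fix $\omega_0$ and put $\kappa_0=\kappa(\omega_0)$. For $\omega$ near $\omega_0$, we have $\kappa(\omega)\supseteq\kappa_0$, and $\psi_\sigma(\omega)=0$ for every $\sigma\notin\kappa_0$. By condition 1, we may replace $g_{\kappa(\omega)}$ by the single continuous map $g_{\kappa_0}$ on this neighborhood. □

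Since $\dim V=dr$, the hypothesis of Proposition 3.1 reads $2(2d-1)r\ge3(dr+1)$. This is equivalent to $(d-2)r\ge3$. Propositions 3.1 and 4.1 thus prove the following.

**Theorem 4.1.** *Let a finite reflection group $W\le\mathrm O(r)$ act diagonally on $V=(\mathbb R^r)^d$, and suppose $(d-2)r\ge3$. Then there is a conical $W$-invariant map $f:V\to\mathbb R^{(2d-1)r}$ such that $f^\downarrow$ is bi-Lipschitz.*

Now take $W=S_n$ and $r=n-1$. Send a cloud to its centroid, together with the value of $f$ on the centered cloud. This map is conical, invariant and separating, and it has $d+(2d-1)(n-1)$ components. Lemma 1.1 gives our main result.

**Theorem 4.2.** *Let $d\ge3$ and $(d-2)(n-1)\ge3$. There is a conical $S_n$-invariant map on $\mathbb R^{d\times n}$ that induces a bi-Lipschitz embedding*
$$\mathbb R^{d\times n}/S_n\longrightarrow\mathbb R^{(2d-1)n-d+1}.$$

**Remark 4.1.** Among the pairs with $d\ge3$ and $n\ge2$, the hypothesis excludes only $(d,n)=(3,2)$, $(4,2)$ and $(3,3)$. In all other cases the dimension is $n-1$ less than the upper bound in Theorem 2.2.

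## 5 Discussion

We now examine how close Theorem 4.2 is to the best possible, and what its proof leaves open.

### 5.1 Lower Bounds

**Question 5.1.** How many more coordinates could be removed?

The bounds below apply to all continuous injections. They adapt a classical method for configuration spaces, in which clusters of points revolve around one another and one computes dual Stiefel–Whitney classes (see [7] and the account in [4]). In this subsection, homology and cohomology have coefficients in $\mathbb F_2$. For a space $M$ with a free involution $\iota$, let $u\in H^1(M/\iota)$ be the class of the double cover. A map from $M$ to a sphere is **odd** if it changes sign under $\iota$.

**Definition 5.1.** A **test of size $h\ge2$** for a space $Q$ consists of a compact polyhedron $M$ of dimension $h-1$, a free piecewise linear involution on $M$ with $u^{h-1}\ne0$, and an equivariant map $M\to Q^*$.

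If $Q$ has a test of size $h$, then a continuous injection $Q\to\mathbb R^m$ requires $m\ge h$. Indeed, (1) gives an odd map $M\to S^{m-1}$, which forces $u^m=0$. For example, the map $v\mapsto(\{v\},\{-v\})$ on $S^{d-1}$ is a test of size $d$ for $Q_{d,1}$ when $d\ge2$.

We will use the transfer. Suppose a finite group acts freely and simplicially on a complex. In the top dimension, homology classes are simplicial cycles. So the transfer, which sends a simplex to the sum of its lifts, identifies the top homology of the quotient with the invariant top classes of the complex. The transfer commutes with equivariant maps between free actions.

**Lemma 5.1.** *Let $M$ be a compact polyhedron of dimension $h-1\ge1$ with a free piecewise linear involution. Then $u^{h-1}\ne0$ if and only if there are an odd map $\varphi:M\to S^{h-1}$ and an invariant class $\zeta\in H_{h-1}(M)$ with $\varphi_*\zeta\ne0$.*

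*Proof.* By cellular approximation, the double cover is classified by a map to $\mathbb{RP}^{h-1}$, so an odd map $\varphi$ exists. For any such map, $u^{h-1}$ is the pullback of the top class under $\bar\varphi:M/\iota\to\mathbb{RP}^{h-1}$. It is non-zero exactly when $\bar\varphi_*$ is non-zero on $H_{h-1}$. Now apply the transfer. □

**Lemma 5.2.** *Suppose $Q_{d,n}$ has a test of size $h$.*

1. *If $Q_{d,n'}$ has a test of size $h'$, then $Q_{d,n+n'}$ has a test of size $h+h'$.*
2. *If $0\le i\le d-1$ and $\binom{h+i-1}{i}$ is odd, then $Q_{d,2n}$ has a test of size $2h+i$.*

*Proof.* For part 1, let $M$ and $M'$ be the tests, with $(\varphi,\zeta)$ and $(\varphi',\zeta')$ as in Lemma 5.1. Give the join $M*M'$ the diagonal involution $\iota$. The odd map $\varphi*\varphi'$ sends the invariant class $\zeta*\zeta'$ to the fundamental class of $S^{h+h'-1}$. Hence $u^{h+h'-1}\ne0$.

Scale the tests so that all their clouds lie in the unit ball, and fix a unit vector $e\in\mathbb R^d$. Consider a point of the join with weights $t$ and $1-t$, whose endpoints map to $(X,Y)$ and $(X',Y')$. Send it to
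$$\Big((tX+3e)\uplus((1-t)X'-3e),\ \ (tY+3e)\uplus((1-t)Y'-3e)\Big).\tag{5}$$
This map is well defined at $t=0$ and $t=1$, and it is continuous and equivariant. The two clouds in (5) differ, since the two clusters lie in disjoint balls and at least one weight is positive.

For part 2, take $M'=M$ and let $e$ range over $S^i\subseteq S^{d-1}$. Let $T$ act on $S^i\times(M*M)$ by negating $e$ and exchanging the two factors of the join. The map (5) is $T$-invariant, so it descends to
$$M''=(S^i\times(M*M))/T,$$
a polyhedron of dimension $2h+i-1$. It remains to show that $u^{2h+i-1}\ne0$ on $M''/\iota$.

The group $\langle T,\iota\rangle$ acts freely on $S^i\times(M*M)$ and on $S^i\times S^{2h-1}$. The equivariant map $\mathrm{id}\times(\varphi*\varphi)$ sends the invariant class $[S^i]\times(\zeta*\zeta)$ to the fundamental class. By the transfer, the induced map from $M''/\iota$ to the closed manifold
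$$R=(S^i\times S^{2h-1})/\langle T,\iota\rangle$$
is non-zero on top homology. So it suffices to show that $u^{2h+i-1}\ne0$ on $R$.

The exchange of factors on $\mathbb R^h\oplus\mathbb R^h$ has eigenvalues $1$ and $-1$, each with multiplicity $h$. Thus $R$ is the projective bundle over $\mathbb{RP}^i$ of the sum of $h$ trivial and $h$ tautological line bundles. This sum has total Stiefel–Whitney class $(1+x)^h$, where $x$ is the first Stiefel–Whitney class of the tautological bundle. By the projective bundle formula, $\langle u^{2h-1+i},[R]\rangle$ is the coefficient of $x^i$ in $(1+x)^{-h}$. That coefficient is $\binom{h+i-1}{i}$, which is odd. □

The starting point for the doubling is a test for two points. It uses polynomial multiplication, as in Hopf's embeddings of projective spaces [12], and a parity count of a kind familiar from phase retrieval [8].

**Lemma 5.3.** *Let $k\ge2$ be a power of two with $k<d$. Then $\mathbb R^d/\{\pm1\}$ has a test of size $2k+1$, and $Q_{d,2}$ has a test of size $2k+1+d$.*

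*Proof.* Identify $\mathbb R^{k+1}\subseteq\mathbb R^d$ with the polynomials of degree at most $k$. Let $M$ be the quotient of $S^k\times S^k$ by the group of order four generated by $(a,b)\mapsto(b,a)$ and $(a,b)\mapsto(-a,-b)$. Give $M$ the involution $(a,b)\mapsto(a,-b)$. The rule
$$(a,b)\mapsto\big(\pm(a+b),\ \pm(a-b)\big)$$
is an equivariant map to $(\mathbb R^d/\{\pm1\})^*$. In particular, the involution is free.

The polyhedron $M$ is a $2k$-manifold outside the image of $\{a=\pm b\}$, which has codimension $k\ge2$. So the sum of its top simplices is an invariant cycle $\zeta$.

Define the odd map $\varphi:M\to S^{2k}$ by $\varphi(a,b)=ab/\|ab\|$, and consider a unit polynomial with $2k$ distinct real roots. Its preimages correspond to the unordered divisions of the roots into two sets of size $k$. There are $\frac12\binom{2k}{k}=\binom{2k-1}{k-1}$ of them, and this number is odd by Lucas's theorem.

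At each preimage, $a$ and $b$ are coprime of degree $k$. Hence $(\dot a,\dot b)\mapsto\dot ab+a\dot b$ maps onto the polynomials of degree at most $2k$, and $\varphi$ is a local diffeomorphism there. It follows that $\varphi_*\zeta\ne0$, and Lemma 5.1 gives the first claim.

For the second claim, regard $\pm y$ as the centered cloud $\{y,-y\}$. As in Lemma 5.2, the join $M*S^{d-1}$ has $u^{2k+d}\ne0$. Map it to $Q_{d,2}^*$ by
$$\big(tX+(1-t)v,\ \ tY-(1-t)v\big),$$
where $(X,Y)$ comes from $M$ and $v\in S^{d-1}$. These clouds have different centroids if $t<1$, and they are $X\ne Y$ if $t=1$. □

Let $s(n)$ be the number of ones in the binary expansion of $n$. For $d\ge3$, let $k$ be the power of two with $k<d\le2k$, and define
$$(c_d,i_d)=\begin{cases}(2k,\ 2k-d-1)&\text{if }d<2k,\\ (3k,\ 2k-1)&\text{if }d=2k.\end{cases}$$
Note that $c_d=2d-2$ when $d=4$ or $d-1$ is a power of two.

**Theorem 5.1.** *Let $d\ge3$ and $n\ge1$, and let $f:Q_{d,n}\to\mathbb R^m$ be continuous and injective.*

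1. *We have $m\ge c_dn-i_ds(n)-1$.*
2. *Suppose that $d-1$ is a power of two and that $n$ of the components of $f$ form a sorted projection $\phi_z$ with $z\neq0$. Then $m\ge(2d-1)n-(d-1)s(n)$.*

*Proof.* For part 1, we claim that $Q_{d,\ell}$ has a test of size $h_\ell=c_d\ell-i_d$ for every power of two $\ell\ge2$. Since $h_2=2k+1+d$, the first case is Lemma 5.3. We have $0\le i_d\le d-1<2k$ and
$$h_\ell+i_d-1=c_d\ell-1\equiv-1\pmod{2k}.$$
By Lucas's theorem, $\binom{h_\ell+i_d-1}{i_d}$ is odd. Lemma 5.2(2) then gives a test of size $2h_\ell+i_d=h_{2\ell}$, which proves the claim. For $\ell=1$, there is a test of size $d\ge c_d-i_d-1$. Combining the tests for the binary digits of $n$ by Lemma 5.2(1) proves part 1.

For part 2, start from the test $v\mapsto(\{v\},\{-v\})$ on the unit sphere of $z^\perp$, which has size $d-1$. Apply Lemma 5.2(2) repeatedly with $i=d-1$. For each power of two $\ell$, this gives a test of size $(d-1)(2\ell-1)$ for $Q_{d,\ell}$, because $\binom{2\ell(d-1)-1}{d-1}$ is odd. Combining the binary digits gives a test of size $(d-1)(2n-s(n))$ for $Q_{d,n}$.

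Every pair $(X,Y)$ in the initial test satisfies $\phi_z(X)=\phi_z(Y)$, and (5) preserves this property. So the other $m-n$ components of $f$ separate every pair in the final test. Hence $m-n\ge(d-1)(2n-s(n))$. □

For $n\ge4$, Theorems 4.2 and 5.1 narrow the range for $\mu(d,n)$ as follows.

| $d$ | Range from Theorem 2.2 | Lower bound here | Upper bound here |
|---|---|---|---|
| $3$ | $3n$ to $6n-3$ | $4n-1$ | $5n-2$ |
| $4$ | $4n$ to $8n-4$ | $6n-3s(n)-1$ | $7n-3$ |
| $5$ | $5n$ to $10n-5$ | $8n-2s(n)-1$ | $9n-4$ |
| $2^j+1\ge3$ | $dn$ to $2dn-d$ | $(2d-2)n-(d-3)s(n)-1$ | $(2d-1)n-d+1$ |

**Remark 5.1.** When $n$ and $d-1\ge2$ are powers of two, the bound in Theorem 5.1(2) is exactly $(2d-1)n-d+1$. In these cases, no embedding that keeps even one of the blocks $\phi_z$ of Theorem 2.1 can use fewer coordinates than Theorem 4.2. We do not claim that our embedding contains such a block.

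**Remark 5.2.** Theorem 4.1 cannot be improved as a statement about all reflection groups. Take $W=\{\pm1\}^r$, and let $d-1\ge2$ be a power of two. Join $r$ copies of the first test in Lemma 5.3, with $k=d-1$, and scale the $j$th factor of $V/W=(\mathbb R^d/\{\pm1\})^r$ by the $j$th weight of the join. The result is a test of size $(2d-1)r$.

### 5.2 Complexity and Distortion

The map in Theorem 4.2 has a finite description, since it is linear on finitely many cones. However, it is obtained from Theorem 3.1, and our argument controls neither the number of cones nor the ratio of the Lipschitz constants. We also do not claim that it is a coorbit embedding. The map of Theorem 2.1 is explicit and fast to evaluate, and our improvement over it and over Theorem 2.2 concerns the embedding dimension only.

## 6 Conclusion

For $d\ge3$ and $(d-2)(n-1)\ge3$, we showed in Section 4 that $\mathbb R^{d\times n}/S_n$ has a bi-Lipschitz embedding in dimension $(2d-1)n-d+1$. Thus the $2d$ coordinates per point used by generic constructions are more than is needed for any fixed $d\ge3$. In Section 5, we showed that $(2d-2)n-O(d\log n)$ coordinates are necessary when $d=4$ or $d=2^j+1\ge3$.

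A gap of about $n$ coordinates remains for these values of $d$, and a wider gap remains for the others. The first open case is whether $\mu(3,n)/n$ tends to $4$. Theorem 3.1 cannot settle this, since for $d=3$ it applies only from dimension about $9n/2$ upward. It would also be valuable to find an explicit map, with a distortion bound, in the dimension of Theorem 4.2.
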